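# How Much Geometry Improvement Can Randomization Avoid?

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis sketching builds full-space gradient models from old function values and a few random new ones. We prove lower bounds on the cost of every such scheme. They hold for any objective on a ball after a random perturbation with Lipschitz gradient, and along the iterates that the method itself selects. The tolerances are inflated by a factor polylogarithmic in the dimension $n$, the length of the run and the range of scales.

First, with high probability, accurate models at well-separated iterates cost almost $n$ evaluations each. If the evaluated points are not extremely close together, every accurate model also has almost $n$ affinely independent evaluated points nearby. Second, estimators with prescribed conditional bias and variance need $\Omega(n\Phi)$ evaluations in expectation, where $\Phi$ is the value of a facility location problem on the iterates. A variant of basis sketching with a known Lipschitz constant and small difference steps matches this bound up to logarithmic factors in the cost and the tolerances.

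## 1 Introduction

Model-based methods for derivative-free optimization (DFO) solve

$$\min_{x\in\mathbb R^n} f(x)$$

by fitting models to function values. The classical way to certify a model gradient is to hold $n+1$ well-poised points near the iterate [6]. Evaluations spent on restoring such a set, known as geometry improvement, can dominate the cost of a run.

Menickelly [11] proposed *basis sketching* to reduce this cost. It corrects a running gradient estimate along a random subset of an orthonormal basis. The bias of the resulting *ameliorated estimator* is bounded by $\sqrt n\,\kappa_{eg}\Delta_k$, where $\Delta_k$ is the trust-region radius [11, Theorem 2]. The sketch size is chosen with the aim of keeping the standard deviation below the same quantity [11, Theorem 7]. When this succeeds, the model is likely to be accurate in the full space, although no poised set was requested.

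The number of evaluations needed to sustain these guarantees is not bounded in [11]. We determine it up to logarithmic factors, allowing arbitrary estimators, sampling rules and memory.

### 1.1 Related Work

Scheinberg and Toint [14] gave examples in which interpolation methods that ignore geometry fail to converge. Probabilistically fully linear models [2] dispense with explicit geometry tests. The cost of producing one such model from fresh samples is studied in [4]. The estimator in [11] derives from SEGA [8]. None of these works gives a lower bound for arbitrary estimators that reuse earlier evaluations.

Random subspace methods reach $\epsilon$-stationarity in $O(n\epsilon^{-2})$ evaluations; see [5] and its references. Matching lower bounds appear in [13] for deterministic methods, and in work of Xia and Yuan described there for randomized methods. Those results count the evaluations needed to finish a specially constructed problem. They do not say what model accuracy costs along a given run. We know of no earlier general lower bound for that question.

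We use several familiar ideas. Lemmas 1 and 2 are high-dimensional forms of local nondeterminism for Gaussian fields [15]. The Cauchy–Schwarz step in Lemma 4 is the usual route from unbiasedness to a variance bound. Our algorithm uses anchors as in SVRG [10], placed by a charging argument from online facility location [7, 12]. Section 5.3 uses a standard quantitative differentiation argument; compare [3].

### 1.2 Motivation

One gradient costs about $n$ evaluations, but $K$ gradients need not cost $Kn$. On a quadratic, $O(n^2)$ evaluations determine all of them. A randomized method can also test a guessed gradient with a few directional derivatives, so one hidden defect in the objective does not make a whole run expensive.

Moreover, the method chooses its own iterates. It need not visit difficulties planted along a prescribed path. We therefore construct one random perturbation that is hard at every location and every relevant scale.

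### 1.3 Contributions and Organization

Section 2 defines the methods and the perturbation. Section 3 proves the two lower bounds. Theorem 1 is a converse to the classical sufficiency of poised sets. Theorem 2 relates the cost of bias and variance guarantees to facility location.

Section 4 gives methods that nearly match both bounds. Section 5 evaluates the bounds for trust-region sequences and shows that some logarithmic inflation in the geometric statement is necessary.

All results concern accuracy in the full space. They place no restriction on models that are accurate only in a subspace.

## 2 Preliminaries on Methods and Objectives

Throughout, $n$ exceeds an absolute constant, and $\ell$ is a parameter with $\log n\le\ell\le n/16$. The letter $C$ denotes absolute constants. We write $\mathcal B(x;r)$ for a closed Euclidean ball. A function is *smooth* if its gradient is $1$-Lipschitz on $\mathcal B(0;2)$. Other radii and Lipschitz constants follow by rescaling.

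### 2.1 Methods

**Definition 1.** A *method* is a measurable, possibly randomized procedure that learns about $f$ through exact evaluations at points of its choice. It runs $K$ iterations, where $1\le K\le e^\ell$, and may decide when to stop. In iteration $k$ it

1. announces $x^k\in\mathcal B(0;1)$ and tolerances in $[e^{-\ell},e^\ell]$,
2. makes evaluations, and
3. outputs a vector $g^k$.

It may make further evaluations between iterations. The total number $N$ of evaluations is finite whatever values are returned.

In typical use, the run length and the range of radii are polynomial in $n$ and $1/\epsilon$, so $\ell=O(\log(n/\epsilon))$. The *history* consists of all points, values and random choices so far.

**Definition 2.** Given a tolerance $r_k$, iteration $k$ is *accurate* if $\|g^k-\nabla f(x^k)\|\le r_k$. Given tolerances $b_k$ and $s_k$, a method is *reliable on $f$* if, almost surely in every iteration,

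$$\|\mathbb E_k g^k-\nabla f(x^k)\|\le b_k,\qquad \mathbb E_k\|g^k-\mathbb E_kg^k\|^2\le s_k^2 .$$

Here $\mathbb E_k$ holds $f$ fixed and conditions on the history at the announcement of $x^k$.

A fully linear model is accurate with $r_k=\kappa_{eg}\Delta_k$. The analysis in [11] asks for reliability with $b_k=s_k=\sqrt n\,\kappa_{eg}\Delta_k$.

### 2.2 A Random Perturbation

Let $\psi$ be a Hilbert space feature map with $\langle\psi(x),\psi(y)\rangle=e^{-\|x-y\|^2/2}$. Our set of *scales* is

$$\mathcal R=\{2^j: j\in\mathbb Z,\ |j|\le\lceil4\ell\rceil\}.$$

Its largest element lies in $[e^{2.5\ell},e^{3\ell}]$. Let $\mathcal H$ be the direct sum of one copy of the feature space per scale, and let $Z$ be a standard Gaussian (isonormal) process on $\mathcal H$. Define

$$\Psi(y)=\alpha\big(R^2\psi(y/R)\big)_{R\in\mathcal R},\qquad \xi(y)=Z(\Psi(y)),\qquad \alpha=\frac1{C_0\ell\sqrt n}.$$

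Thus $\xi$ is a finite sum of independent Gaussian fields, each with infinitely differentiable sample paths.

**Proposition 1.** *For a sufficiently large absolute constant $C_0\ge1$, the event $\mathcal E$ that $\xi$ is smooth has probability at least $1-e^{-n\ell}$.*

The proof is in Appendix A. Let $\mu$ be the law of $\xi$ given $\mathcal E$, and put

$$\omega=10\sqrt\ell,\qquad \Lambda=480\,C_0\,\ell^{3/2}.$$

Our objective is $f=f_0+\xi$, where $f_0$ is any differentiable function and may be known to the method. In the lemmas and proofs, $\xi$ is the unconditioned Gaussian field. We condition on $\mathcal E$ at the end.

### 2.3 What the Evaluations Leave Unknown

Let $\Pi$ project onto the span of the vectors $\Psi(y)$ at the evaluated points. Given the history, $Z$ is Gaussian with covariance $I-\Pi$. This follows by induction, since each new point is determined by the history and independent randomness, and its value reveals one linear functional. The statement extends to finite stopping times by splitting on their value.

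For $u\in\mathbb R^n$, let $T_{x,R}u\in\mathcal H$ equal $(\partial_u\psi)(x/R)$ in slot $R$ and zero elsewhere. Differentiating the kernel gives

$$\langle\Psi(y),T_{x,R}u\rangle=\alpha R\,\langle u,y-x\rangle\, e^{-\|y-x\|^2/(2R^2)} \tag{1}$$

and

$$T_{x,R}^*T_{x',R}=\Gamma\Big(\frac{x-x'}R\Big),\qquad \Gamma(t)=(I-tt^\top)e^{-\|t\|^2/2}.$$

In particular, $T_{x,R}$ is an isometry. Also $\|\Gamma(t)\|\le2e^{-\|t\|^2/4}$.

The normalized gradient $Y_{x,R}=\nabla f(x)/(\alpha R)$ has conditional covariance $V_{x,R}^*(I-\Pi)V_{x,R}$, where

$$V_{x,R}=\sum_{R'\in\mathcal R}\frac{R'}R\,T_{x,R'} .$$

Call a family of pairs $(x_i,R_i)$ *separated* if $\|x_i-x_j\|\ge\omega\max\{R_i,R_j\}$ for $i\ne j$. In the next two lemmas, points and scales may depend on the history.

**Lemma 1.** *Consider a separated family of $M\le e^\ell$ pairs. Let $\Sigma$ be the conditional covariance of $(Y_{x_i,R_i})_{i\le M}$ after $N$ evaluations. Every compression of $\Sigma$ to a subspace of dimension $D$ has at least $D-N$ eigenvalues that are at least $1/2$.*

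*Proof.* Form the block rows $T=[T_{x_i,R_i}]_i$ and $V=[V_{x_i,R_i}]_i$. The $(i,j)$ block of $T^*V$ is

$$\frac{R_i}{R_j}\,\Gamma\Big(\frac{x_i-x_j}{R_i}\Big).$$

The $(i,j)$ block of $T^*T$ is the same if $R_i=R_j$, and is zero otherwise.

In both matrices the diagonal blocks are identities, and the other blocks have norm at most $2e^{6\ell-25\ell}$. Both matrices are therefore within $2e^{-18\ell}$ of the identity. Since $\|Vv\|\ge\|T^*Vv\|/\|T\|$, we obtain $V^*V\succeq\frac12I$. Finally, $\Sigma=V^*V-V^*\Pi V$, and the subtracted matrix has rank at most $N$. ∎

**Lemma 2.** *Suppose at most $e^\ell$ points have been evaluated, pairwise at least $e^{-\ell}$ apart. Let $u$ be a unit vector orthogonal to $y-x$ for every evaluated $y\in\mathcal B(x;\omega R)$. Then $u^\top Y_{x,R}$ has conditional variance at least $1/2$.*

*Proof.* Write $T=T_{x,R}$ and $V=V_{x,R}$. Expression (1) vanishes at evaluated points inside the ball. Outside it, its magnitude is at most $\alpha R^2e^{-25\ell}$, because $te^{-t^2/2}\le e^{-t^2/4}$.

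At the smallest scale $R_{\min}$, the kernel matrix of the evaluated points has off-diagonal entries at most $\exp(-e^{3\ell}/2)$. Hence the Gram matrix of the vectors $\Psi(y)$ is at least $\frac12\alpha^2R_{\min}^4I$. It follows that

$$\|\Pi Tu\|^2\le2e^\ell(R/R_{\min})^4e^{-50\ell}\le2e^{-25\ell}.$$

Since $\|V\|^2\le2e^{12\ell}$ and $T^*V=I$,

$$\|(I-\Pi)Vu\|\ge\langle(I-\Pi)Vu,Tu\rangle=1-\langle Vu,\Pi Tu\rangle\ge1-2e^{-6\ell}.$$

The square of the left side is the conditional variance. ∎

**Lemma 3.** *If the covariance of a Gaussian vector $Y$ has at least $d$ eigenvalues that are at least $1/2$, then $\mathbb P(\|Y-y\|^2\le d/8)\le e^{-d/4}$ for every $y$.*

*Proof.* If $\lambda_i$ are the eigenvalues, then

$$\mathbb Ee^{-3\|Y-y\|^2}\le\prod_i(1+6\lambda_i)^{-1/2}\le2^{-d}.$$

Markov's inequality gives the bound $e^{3d/8}2^{-d}\le e^{-d/4}$. ∎

## 3 Lower Bounds for Gradient Estimators

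Section 3.1 assumes nothing about how the estimates are formed. Section 3.2 accounts for the additional cost of keeping the bias small.

### 3.1 Accurate Estimators

**Theorem 1.** *Let $f=f_0+\xi$ with $\xi\sim\mu$. Let $8\ell/n\le\delta<1$, and put $\mathcal B_k=\mathcal B(x^k;\Lambda r_k/\sqrt\delta)$. For every method, the following hold with probability at least $1-4e^{-\delta n/8}$.*

*(a) Whenever $M$ accurate iterations have pairwise disjoint balls $\mathcal B_k$,*

$$N\ge(1-\delta)\,nM .$$

*(b) Suppose the method always evaluates at most $e^\ell$ points, pairwise at least $e^{-\ell}$ apart. Then, at every accurate iteration, the displacements $y-x^k$ of the points $y\in\mathcal B_k$ evaluated so far span more than $(1-\delta)n$ dimensions.*

*Proof.* Let $R_k$ be the least scale that is at least $\sqrt{8/\delta}\,C_0\ell r_k$. Our assumptions on $\ell$, $\delta$ and $r_k$ ensure that it exists and is less than twice this number. Thus $\omega R_k\le\Lambda r_k/\sqrt\delta$. Accuracy implies

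$$\Big\|Y_{x^k,R_k}-\frac{g^k}{\alpha R_k}\Big\|^2\le\frac{\delta n}8 . \tag{2}$$

For (a), fix a set of $M$ indices and condition on the final history. Suppose their balls are disjoint and $N<(1-\delta)nM$. The pairs $(x^k,R_k)$ are separated, so Lemma 1 supplies at least $\delta nM$ eigenvalues that are at least $1/2$. By (2) and Lemma 3, all $M$ iterations are accurate with conditional probability at most $e^{-\delta nM/4}$. A union bound over index sets gives

$$\sum_{M\ge1}e^{\ell M-\delta nM/4}\le2e^{-\delta n/8}.$$

For (b), condition on the history when $g^k$ is output. If the span has dimension at most $(1-\delta)n$, Lemma 2 applies on a subspace of dimension at least $\delta n$. By Lemma 3, the iteration is accurate with conditional probability at most $e^{-\delta n/4}$. Summing over $k$ gives at most $e^{-\delta n/8}$.

Dividing the total failure probability by $\mathbb P(\mathcal E)$ completes the proof. ∎

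Part (b) says that a nearly full-dimensional set of points must be present whether or not the method looks for one. The ball containing it has radius proportional to the error tolerance. A larger constant $\kappa_{eg}$ enlarges this ball for deterministic and randomized methods alike.

### 3.2 Reliable Estimators

For a run with tolerances $b=(b_k)$ and $s=(s_k)$, define

$$\Phi(b,s)=\min_{F}\Big\{|F|+\sum_{k:\ \operatorname{dist}(x^k,F)>b_k}\frac{\operatorname{dist}(x^k,F)^2}{s_k^2}\Big\},$$

where $F$ ranges over nonempty finite subsets of $\mathbb R^n$. This is a facility location problem. Each facility costs one. An iterate is served free within its bias tolerance, and otherwise pays a weighted squared distance.

**Theorem 2.** *Let $f=f_0+\xi$ with $\xi\sim\mu$. Every method that is reliable on almost every such $f$ satisfies*

$$\mathbb EN\ \ge\ \frac n{300}\,\mathbb E\,\Phi(\Lambda b,\Lambda s),$$

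*where $\Phi$ is computed from the method's own iterates and tolerances.*

We first bound the cost of one iteration. Let $\Sigma_k$ be the conditional covariance of $\nabla f(x^k)$ when $x^k$ is announced. Put $d=\lceil n/2\rceil$, and let $v_k^2/n$ be the $d$th largest eigenvalue of $\Sigma_k$. Define

$$\chi_k=\begin{cases}\min\{1,v_k^2/s_k^2\}&\text{if }v_k\ge8b_k,\\0&\text{otherwise.}\end{cases}$$

Let $m_k$ be the number of evaluations in iteration $k$.

**Lemma 4.** *For a method as in Theorem 2, with $\mathcal F$ the history at the announcement of $x^k$,*

$$\mathbb E[\min\{m_k,n\}\mid\mathcal F]+n\,\mathbb P(\mathcal E^c\mid\mathcal F)\ \ge\ \frac{n\chi_k}{128}.$$

*Proof.* We condition on $\mathcal F$ throughout and drop the index $k$. Put $\varepsilon=\mathbb P(\mathcal E^c)$. The claim is immediate unless $v\ge8b$ and $\varepsilon\le1/100$, so assume both.

Let $B\in\mathbb R^{d\times n}$ whiten the top $d$ eigendirections of $\Sigma$. Then $\|B\|=\sqrt n/v$. Define

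$$W=B\big(\nabla f(x)-\mathbb E\nabla f(x)\big),\qquad \widetilde W=B\big(g-\mathbb E\nabla f(x)\big).$$

The vector $W$ is standard Gaussian in $\mathbb R^d$. For fixed $\xi$ in $\mathcal E$, reliability shows that $\widetilde W-W$ has mean of norm at most $\sqrt n/8$ and variance at most $ns^2/v^2$. Using $\mathbb E\|W\|^4\le3d^2$, we obtain

$$\mathbb E[\langle\widetilde W,W\rangle\mathbf 1_{\mathcal E}]\ge d-d\sqrt{3\varepsilon}-\frac{\sqrt{nd}}8\ge\frac n4,
\qquad
\mathbb E[\|\widetilde W\|^2\mathbf 1_{\mathcal E}]\le2n\Big(1+\frac{s^2}{v^2}\Big). \tag{3}$$

Let $\mathcal F^+$ be the history when $g$ is output, and put

$$\widehat W=\mathbb E[W\mid\mathcal F^+],\qquad q=\mathbb P(\mathcal E\mid\mathcal F^+),\qquad w=\mathbb E[W\mathbf 1_{\mathcal E}\mid\mathcal F^+].$$

The matrix $I-\operatorname{Cov}(W\mid\mathcal F^+)$ lies between $0$ and $I$ and has rank at most $m$. Taking its expected trace gives

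$$\mathbb E\|\widehat W\|^2\le\mathbb E\min\{m,n\}.$$

The vector $w-q\widehat W$ is the conditional covariance of $W$ with $\mathbf 1_{\mathcal E}$. Its norm is at most $\sqrt{q(1-q)}$, because $\operatorname{Cov}(W\mid\mathcal F^+)\preceq I$. Hence

$$\|w\|^2/q\le2\|\widehat W\|^2+2(1-q),$$

with the left side read as zero when $q=0$.

Since $\widetilde W$ is determined by $\mathcal F^+$, (3) and Cauchy–Schwarz give

$$\frac{n^2}{16}\le\big(\mathbb E\langle\widetilde W,w\rangle\big)^2
\le\mathbb E\big[q\|\widetilde W\|^2\big]\,\mathbb E\frac{\|w\|^2}q
\le4n\Big(1+\frac{s^2}{v^2}\Big)\big(\mathbb E\min\{m,n\}+\varepsilon\big).$$

The lemma follows from $(1+s^2/v^2)^{-1}\ge\chi/2$. ∎

*Proof of Theorem 2.* We construct a set of facilities from the run. First place one at each $x^k$ with $\chi_k=1$.

Every other index has $v_k\le8e^\ell$. For these indices, let $R_k$ be the least scale that is at least $3C_0\ell\max\{v_k,b_k\}$. Process them in order of increasing $R_k$. Select $(x^k,R_k)$ if it keeps the selected family separated, and place a facility at each selected point.

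Each processed iterate lies within

$$\omega R_k\le\frac\Lambda8\max\{v_k,b_k\}$$

of a selected point. If $v_k<8b_k$, it pays nothing in $\Phi(\Lambda b,\Lambda s)$. Otherwise it pays at most $v_k^2/s_k^2=\chi_k$. With $M$ selected points, therefore,

$$\Phi(\Lambda b,\Lambda s)\le M+\sum_k\chi_k. \tag{4}$$

To bound $M$, let $\Sigma$ be the covariance of the selected normalized gradients given the final history. Conditional covariances decrease as evaluations are added. Each diagonal block of $\Sigma$ thus has at least $n/2$ eigenvalues bounded above by

$$\frac{v_k^2}{n\alpha^2R_k^2}\le\frac19 .$$

Compress $\Sigma$ to the direct sum of the corresponding eigenspaces, which has dimension $D\ge nM/2$. The trace of the compression is at most $D/9$. By Lemma 1, it is at least $(D-N)/2$. Hence $nM\le3N$.

We also have $M\le e^\ell$ and $\sum_k\min\{m_k,n\}\le\min\{N,ne^\ell\}$. Taking expectations in (4) and applying Lemma 4 gives

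$$n\,\mathbb E\Phi(\Lambda b,\Lambda s)\le131\,\mathbb E\min\{N,ne^\ell\}+128\,ne^\ell\,\mathbb P(\mathcal E^c)
\le131\,\mathbb E[N\mathbf 1_{\mathcal E}]+259\,ne^{\ell-n\ell}.$$

Since $\Phi\ge1$, the last term is at most $\frac n2\mathbb E[\Phi(\Lambda b,\Lambda s)\mathbf 1_{\mathcal E}]$. Absorbing it and dividing by $\mathbb P(\mathcal E)$ proves the theorem. ∎

## 4 Anchored Basis Sketching

We now give upper bounds for all smooth $f$. This class contains the objectives of Section 3 with $f_0=0$.

Let $G(x)$ be the forward-difference gradient with step $e^{-\ell}/\sqrt n$. It costs $n+1$ evaluations and has error at most $e^{-\ell}/2$ on $\mathcal B(0;1)$. An *anchor* is a point at which $G$ has been stored. Let $P(r)$ be the largest number of pairwise disjoint balls among the $\mathcal B(x^k;r_k)$.

**Proposition 2.** *Suppose the pairs $(x^k,r_k)$ are known in advance, or the $r_k$ are all equal. A deterministic method makes every iteration accurate, for every smooth $f$, using at most $(n+1)P(r/4)$ evaluations.*

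*Proof.* Process the indices in order of increasing $r_k$, breaking ties by $k$. Make $x^k$ an anchor if no anchor lies within distance $r_k/2$. Output $G$ at the nearest anchor. Every output is accurate, and the anchors have disjoint balls $\mathcal B(x^k;r_k/4)$. ∎

This matches Theorem 1(a), including the leading factor $n$, apart from the radii of the balls.

If $s_k\le b_k$ for all $k$, as in [11], then $\Phi(\Lambda b,\Lambda s)\ge P(\Lambda b)$. Indeed, each of the disjoint balls either contains a facility or has a center that pays at least one. So in the setting of Proposition 2, such a variance allowance saves at most a constant factor over deterministic rebuilding with tolerances enlarged by $4\Lambda$.

Sketching can help when $s_k$ is much larger than $b_k$. Algorithm 1 uses the ameliorated estimator of [11] with uniform probabilities. Its control variate is the gradient at the nearest anchor.

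> **Algorithm 1: Anchored Basis Sketching**
>
> **(Initialization)** Make $x^1$ an anchor. Then, for $k=1,2,\dots$:
>
> 1. **(Find an anchor)** Let $z$ be the anchor nearest to $x^k$, and put $d_k=\|x^k-z\|$.
> 2. **(Reuse)** If $d_k\le b_k/2$, set $\theta_k=0$, output $g^k=G(z)$, and end the iteration.
> 3. **(Sketch)** Put $\theta_k=\min\{1,9d_k^2/s_k^2\}$. Include each coordinate in $J_k$ independently with probability $\theta_k$, and output
> $$g^k=G(z)+\frac1{\theta_k}\sum_{i\in J_k}\big(G_i(x^k)-G_i(z)\big)e_i .$$
> 4. **(Add an anchor)** Give iteration $k$ a credit of $\theta_k$. Total the unspent credits of the iterations $j\le k$ with $\|x^j-x^k\|\le d_j/2$. If the total is at least one, spend these credits and make $x^k$ an anchor.

**Theorem 3.** *For every smooth $f$, and every adaptive choice of iterates and tolerances allowed by Definition 1, Algorithm 1 is reliable. The number $N$ of evaluations it makes satisfies*

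$$\mathbb EN\le C\ell\,n\;\mathbb E\,\Phi(b/16,s).$$

*Proof.* In Step 2 the error is at most $b_k$. In Step 3 the mean is $G(x^k)$, so the bias is at most $b_k/2$. Also $\|G(x^k)-G(z)\|\le d_k+e^{-\ell}\le3d_k$. The variance is therefore at most $(1/\theta_k-1)9d_k^2\le s_k^2$.

Step 3 uses at most $2|J_k|$ evaluations, and each new anchor spends at least one unit of credit. Hence

$$\mathbb EN\le Cn\Big(1+\mathbb E\sum_k\theta_k\Big).$$

It remains to bound $\sum_k\theta_k$ on each run.

Let $F$ attain $\Phi(b/16,s)$, and write $d_k^*=\operatorname{dist}(x^k,F)$. Consider only iterations that reach Step 3. If $d_k\le8d_k^*$, then $d_k^*>b_k/16$, and $\theta_k$ is at most $576$ times the payment of $x^k$ in $\Phi$.

For each remaining iteration, let $c\in F$ be nearest to $x^k$. Let $D_k$ be the distance from $c$ to the anchors at the start of that iteration. Then

$$\tfrac78d_k<D_k<\tfrac98d_k .$$

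Group these iterations by $c$ and by the integer $i$ with $(4/5)^{i+1}<D_k\le(4/5)^i$. Since $e^{-\ell}/2<d_k\le2$, there are at most $C\ell|F|$ groups.

Take $j\le k$ in one group. As $D_k\le D_j$, we have $d_k\le\frac97d_j$. Therefore

$$\|x^j-x^k\|\le(d_j+d_k)/8\le d_j/2 .$$

If the credit of $j$ is spent, an anchor appears within $\frac58d_j<\frac45D_j$ of $c$, and the group receives no later members. Thus all earlier credits of a group count in the test of each new member. The group ends once these credits reach one, so its total is less than two.

We conclude that $\sum_k\theta_k\le C\ell\,\Phi(b/16,s)$. ∎

## 5 Practical Considerations

We now take tolerances proportional to a trust-region radius, $b_k=\beta\Delta_k$ and $s_k=\sigma\Delta_k$.

### 5.1 Sketch Sizes at a Constant Radius

**Proposition 3.** *Let $\Delta_k=\Delta$, $\beta>0$ and $\sigma\ge1$. Suppose $\|x^j-x^k\|=|j-k|^H\Delta$ for all $j,k$, where $H\in\{\frac12,1\}$. With $m=\max\{\beta^{1/H},\sigma^{2/(2H+1)}\}$,*

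$$\frac K{5m}\le\Phi(b,s)\le1+\frac{2K}m .$$

*Proof.* Place a facility at every $\lceil m\rceil$th iterate, starting with the first. Each iterate is within $m^H\Delta$ of one. If $m=\beta^{1/H}$, it pays nothing. Otherwise it pays at most $m^{2H}/\sigma^2=1/m$. This proves the upper bound.

For the lower bound, two iterates within $m^H\Delta$ of the same facility have indices differing by at most $4m$. There are thus at most $5m$ such iterates. Every other iterate served by that facility pays at least $1/m$. A facility serving $q$ iterates therefore accounts for at least $1+(q-5m)_+/m\ge q/(5m)$. Sum over the facilities. ∎

By Theorems 2 and 3, the optimal worst-case number of evaluations per iteration for reliable methods on these sequences is as follows. The entries hold for $K\ge m$, up to powers of $\ell$.

| Steps | General $\beta,\sigma$ | $\beta=1,\ \sigma=\sqrt n$ |
|---|---|---|
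| Along a line ($H=1$) | $n/\max\{\beta,\sigma^{2/3}\}$ | $n^{2/3}$ |
| Mutually orthogonal ($H=\frac12$) | $n/\max\{\beta^2,\sigma\}$ | $n^{1/2}$ |

No choice of bases, probabilities or control variates computed from function values improves these exponents.

### 5.2 Sketch Sizes at a Varying Radius

The implementation in [11] halves and doubles its radius. This can make the guarantee much more expensive.

Fix $c\in(0,1]$. Put $\beta=\sigma=\kappa=n^c$, $K=n$ and $\ell=2\log n$. Call a sequence *admissible* if $x^1=0$ and

$$\|x^{k+1}-x^k\|\le\Delta_k,\qquad \frac12\le\frac{\Delta_{k+1}}{\Delta_k}\le2,\qquad \frac1{\kappa n^2}\le\Delta_k\le\frac1n .$$

In the following corollary the sequence is prescribed. We do not claim that a particular acceptance test generates it.

**Corollary 1.** *Among methods reliable on all smooth functions, the least expected number of evaluations per iteration, in the worst case over smooth functions and admissible sequences, is*

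$$(1+o(1))\,\frac n{2\log_2\kappa}.$$

*It is attained by a deterministic method that does not see future iterates. For $\kappa=\sqrt n$ it equals $(1+o(1))\,n/\log_2n$.*

*Proof.* For the lower bound, let

$$q=\lceil\log_2(\kappa\Lambda\log^2n)\rceil=(1+o(1))\log_2\kappa,\qquad \Delta_1=2^{-q}/n.$$

Repeat the following period. Double the radius $q$ times, taking a full step along $e_1$ each time. Then halve it $q$ times without moving. Consecutive periods start $(2^q-1)\Delta_1$ apart.

Set $r_k=\kappa\Delta_k\log n$ and $\delta=1/\log n$. By Chebyshev's inequality, each iteration is accurate with probability $1-o(1)$. The balls in Theorem 1 at the starts of the periods are disjoint. With $f_0=0$, that theorem gives $\mathbb EN\ge(1-o(1))nK/(2q)$.

For the upper bound, output $G$ at the latest anchor. Make $x^k$ a new anchor whenever the latest one is farther than $\kappa\Delta_k/2$. If $i<j$ are consecutive anchor times, some $k\in[i,j)$ has $\Delta_k>\kappa\Delta_j/(2(j-i))$. Hence

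$$j-i\ge\log_2\frac{\Delta_k}{\Delta_i}+\log_2\frac{\Delta_k}{\Delta_j}\ge2\log_2\frac\kappa{2(j-i)}+\log_2\frac{\Delta_j}{\Delta_i}.$$

Sum over the $M$ gaps between anchors. The last terms telescope to $O(\log n)$, and concavity of the logarithm gives

$$K+O(\log n)\ge2M\log_2\frac{\kappa M}{2K}.$$

Thus $K/M\ge(2-o(1))\log_2\kappa$. Each anchor costs $n+1$ evaluations. ∎

### 5.3 A note on the factor $\Lambda$

The factor $\Lambda=O(\ell^{3/2})$ in Theorem 1(b) cannot be replaced by $o(\sqrt\ell)$, whatever distribution on smooth functions is used.

To see this, let $\ell\ge2\log n$ and let $f$ be smooth. For a dyadic interval $I\subset[0,1]$, let $\eta_I$ be the value of $t\mapsto\nabla f(te_1)$ at its midpoint minus the average of the values at its endpoints. The Haar coefficients of the derivative of this map are $2\eta_I/\sqrt{|I|}$. Bessel's inequality gives

$$\sum_I\|\eta_I\|^2/|I|\le1/4 .$$

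Choose one of the first $q=\lfloor\ell/2\rfloor$ dyadic levels uniformly, and then choose an interval $I$ uniformly at that level. Then $\mathbb E[\|\eta_I\|^2/|I|^2]\le1/(4q)$. So $\|\eta_I\|\le|I|/\sqrt q$ with probability at least $3/4$.

Now average the difference gradients with step $e^{-\ell}$ at the two endpoints. With probability at least $3/4$, the result is accurate at the midpoint with $r=2|I|/\sqrt q$. Yet no evaluated point lies within $|I|/3=r\sqrt q/6$ of that midpoint.

## 6 Conclusion

On randomly perturbed objectives, accurate full-space models at separated iterates cost almost $n$ evaluations each, however the evaluations are randomized or reused. For estimators with prescribed bias and variance, the cost is governed by a facility location problem on the iterates. Uniform sketches with suitable anchors attain that cost up to logarithmic factors in the cost and the tolerances.

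These bounds leave room for savings on structured objectives and for the subspace variant tested in [11]. We have not determined the best power of $\ell$ in Theorem 1(b), which lies between $1/2$ and $3/2$.

## Appendix A: Proof of Proposition 1

Consider the centered Gaussian process $X(x,u)=u^\top\nabla^2\xi(x)u$ for $x\in\mathcal B(0;2)$ and $\|u\|=1$. The kernel has the spectral representation

$$e^{-\|x-y\|^2/2}=\mathbb Ee^{i\langle w,x-y\rangle},\qquad w\sim N(0,I).$$

Each scale therefore contributes $\alpha^2\mathbb E\langle w,u\rangle^4=3\alpha^2$ to the variance of $X$. The total variance is $\tau^2=3\alpha^2|\mathcal R|\le C\alpha^2\ell$.

The contribution of scale $R$ to the variance of $X(x,u)-X(x',u')$ is

$$\alpha^2\,\mathbb E\Big|\langle w,u\rangle^2e^{i\langle w,x\rangle/R}-\langle w,u'\rangle^2e^{i\langle w,x'\rangle/R}\Big|^2
\le C\alpha^2\Big(\|u-u'\|^2+\frac{\|x-x'\|^2}{R^2}\Big).$$

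The canonical metric thus has diameter at most $2\tau$. For $0<t\le2$, the index set is covered by $(Ce^{3\ell}/t)^{2n}$ balls of radius $t\tau$ in this metric.

Dudley's inequality bounds the expected supremum by a constant times the integral of the square root of the logarithm of the covering number [1, Theorem 1.3.3]. It gives $\mathbb E\sup|X|\le C\tau\sqrt{n\ell}$. Gaussian concentration [9, Theorem 7.1] gives

$$\mathbb P\big(\sup|X|>\mathbb E\sup|X|+t\big)\le e^{-t^2/(2\tau^2)}.$$

Take $t=\tau\sqrt{2n\ell}$. With probability at least $1-e^{-n\ell}$,

$$\sup_{x\in\mathcal B(0;2)}\|\nabla^2\xi(x)\|\le C\alpha\ell\sqrt n=C/C_0 .$$

Choosing $C_0\ge C$ completes the proof. ∎

## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[2] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24, 2014.

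[3] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.*, 9, 1999.

[4] A. S. Berahas, L. Cao, K. Choromanski, and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.*, 22, 2022.

[5] C. Cartis and L. Roberts. A note on the complexity of random subspace model-based methods for derivative-free optimization. arXiv:2608.17307, 2026.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[7] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50, 2008.

[8] F. Hanzely, K. Mishchenko, and P. Richtárik. SEGA: Variance reduction via gradient sketching. *NeurIPS*, 2018.

[9] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

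[10] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[11] M. Menickelly. Avoiding geometry improvement in derivative-free model-based methods via randomization. arXiv:2305.17336, 2023.

[12] A. Meyerson. Online facility location. *FOCS*, 2001.

[13] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[14] K. Scheinberg and Ph. L. Toint. Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. *SIAM J. Optim.*, 20, 2010.

[15] L. D. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 27, 1978.
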